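\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diag}{\mathrm{diag}}

\title{A Monotonicity Barrier for Difference Schemes for Two-Dimensional Fractional and Classical Diffusion Equations with Variable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which Crank--Nicolson difference schemes for the two-dimensional one-side space fractional diffusion equation converge to smooth solutions for all bounded positive coefficients. The schemes considered sample the coefficients at the nodes and use a consistent, strictly dissipative difference formula in each direction. Such a scheme has this property if and only if both formulas are monotone. One negative off-centre weight, however small, causes exponential divergence along a sequence of meshes for a fixed pair of positive piecewise constant coefficients, whose contrast depends on the formulas. For the second-order weighted-and-shifted Gr\"unwald scheme with orders $\alpha,\beta\in(1,2)$, the exact condition is $\min\{\alpha,\beta\}\ge(\sqrt{17}-1)/2$. For nonnegative coefficients $d,e$ and weights with the usual decay, we also find the regularity that removes the barrier. Lipschitz continuity of $d^{1/\alpha}$ and $e^{1/\beta}$ gives stability without a mesh-ratio condition, and no modulus of continuity $\omega$ with $\omega(s)/s\to\infty$ suffices for a non-monotone scheme. The barrier extends to classical diffusion in non-divergence form. There, no scheme of the above type with spatial order higher than two is stable for all positive coefficients, and the standard nine-point scheme for mixed derivatives is unstable for some uniformly elliptic piecewise constant coefficients.

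\medskip
\noindent\textbf{Keywords} one-side space fractional diffusion equation $\cdot$ variable coefficients $\cdot$ stability and convergence $\cdot$ monotone scheme $\cdot$ order barrier

\noindent\textbf{Mathematics Subject Classification} 26A33 $\cdot$ 35R11 $\cdot$ 65M06 $\cdot$ 65M12
\end{abstract}

\section{Introduction}

We consider the one-side space fractional diffusion equation (OSFDE) on $\Omega=(0,1)^2$:
\begin{equation}\label{fde}
\begin{aligned}
&u_t=\mathcal Lu+f\quad\text{in }\Omega\times(0,T],\qquad \mathcal Lu=d(x,y)D_x^\alpha u+e(x,y)D_y^\beta u,\\
&u=0\quad\text{on }\partial\Omega\times[0,T],\qquad u(\cdot,0)=\varphi .
\end{aligned}
\end{equation}
Here $\alpha,\beta\in(1,2)$, the coefficients $d,e$ are bounded and nonnegative, and
\[
D_x^\alpha u(x,y,t)=\frac1{\Gamma(2-\alpha)}\frac{\partial^2}{\partial x^2}\int_0^x\frac{u(s,y,t)}{(x-s)^{\alpha-1}}\,ds
\]
is the Riemann--Liouville derivative, with $D_y^\beta$ defined likewise. Classical diffusion is treated in Section~\ref{sec:classical}. Smooth solutions of \eqref{fde} obey the maximum principle whatever $d$ and $e$ are. It is therefore natural to ask for schemes that converge for all coefficients.

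The first-order shifted Gr\"unwald formula \cite{MT} inherits the maximum principle because it is \emph{monotone}, that is, its off-centre weights are nonnegative. The second-order weighted-and-shifted Gr\"unwald difference (WSGD) formula \cite{TZD} and the formula of Sousa and Li \cite{SL} are monotone only for large $\alpha$. Qu, Lei and Vong \cite{QLV} analysed the latter with variable coefficients for $\alpha>\alpha_0\approx1.5546$. For the symmetric Riesz derivative, stability was proved under conditions on the coefficients in \cite{LNS}, and mesh-independent preconditioning was obtained for positive, partially Lipschitz coefficients in \cite{LN}. Vong and Lyu \cite{VL} treated the two-sided WSGD scheme under convexity and small-oscillation conditions. They also gave a $3\times3$ two-sided matrix with an unstable eigenvalue at $\alpha=1.1$, and reported numerical failures outside their conditions.

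Our starting point is the work of Lin, Lyu, Ng, Sun and Vong \cite{LLNSV}. They proved that in one dimension the Crank--Nicolson WSGD scheme for the OSFDE is stable for every $\alpha$ and every coefficient between two positive constants. Their proof uses only dissipativity, so monotonicity plays no role there. In two dimensions they needed separable coefficients, or convexity or concavity together with small oscillation. This left open whether the one-dimensional result has a two-dimensional counterpart, for this scheme or any other non-monotone one.

We answer this question for all consistent, strictly dissipative formulas applied direction by direction, with coefficients sampled at the nodes. Such a scheme converges for all positive coefficients and all smooth solutions \emph{if and only if it is monotone} (Theorem~\ref{thm:main}). Sufficiency follows from standard tools, and necessity is the main result. If one off-centre weight is negative, there are fixed positive coefficients, constant on finitely many pieces, for which the discrete operator has a positive eigenvalue of size $h_1^{-\alpha}$. This happens along a sequence of meshes with $h_1^\alpha\sim h_2^\beta$. When $\alpha=\beta$ the pieces are polygons and the meshes are square. The contrast of the coefficients depends on the formulas and may be large. In particular, $(\sqrt{17}-1)/2$ and $\alpha_0$ are the exact thresholds for the WSGD and Sousa--Li schemes.

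We then find how much regularity a non-monotone scheme needs when the coefficients are allowed to vanish (Theorem~\ref{thm:regular}). For weights with the usual decay, it is enough that $d^{1/\alpha}$ be Lipschitz in $x$ and $e^{1/\beta}$ be Lipschitz in $y$, with the time step below a mesh-independent bound. This condition is sharp. In particular, the scheme can diverge for nonnegative $C^1$ coefficients.

The barriers of Godunov \cite{Go} and of Motzkin and Wasow \cite{MW} (see also \cite{Re}) limit what a scheme can do \emph{if} it is monotone, and one usually avoids them by giving up monotonicity. Here monotonicity is a consequence of stability. As a result, Theorem~\ref{thm:classical} gives an order-two barrier for direction-by-direction, strictly dissipative schemes for $u_t=du_{xx}+eu_{yy}$ that are stable for all positive coefficients.

The idea is as follows. A finitely supported grid function is a growing mode for some nonnegative coefficients if, at each point of its support, it has the same sign as one of its two directional differences. This is the sign-reversal test of Fiedler and Pt\'ak \cite{FP}. A product of two one-dimensional Green functions passes the test everywhere except at its peak. By recurrence the defect at the peak can be made arbitrarily small, and then a single negative weight removes it.

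Section~\ref{sec:1d} introduces the formulas and proves two one-dimensional results. Section~\ref{sec:2d} contains the stability and convergence theorems for \eqref{fde}. Section~\ref{sec:classical} extends the barrier to classical diffusion, and Section~\ref{sec:examples} gives two explicit examples.

\section{Discrete Fractional Derivatives in One Dimension}\label{sec:1d}

\emph{Notation.} The letters $c,C$ denote positive constants independent of the step sizes. We write $\N=\{1,2,\dots\}$, $\|\cdot\|_p$ for the unscaled $\ell^p$ norm and its operator norm, and $\mathcal H(X)=(X+X^T)/2$.

\subsection{Admissible stencils}

A \emph{stencil} is a real sequence $a\in\ell^1(\Z)$. Its action and its symbol are
\[
(au)_i=\sum_k a_ku_{i+k},\qquad \hat a(\xi)=\sum_ka_k\ee^{\ii k\xi}.
\]

\begin{definition}
Let $\alpha\in(1,2]$. A stencil $a$ is \emph{admissible of order $\alpha$} if
\begin{equation}\label{adm}
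|\hat a(\xi)|\le C|\xi|^\alpha,\qquad \Re\hat a(\xi)\le-c|\xi|^\alpha\qquad(|\xi|\le\pi).
\end{equation}
It has \emph{accuracy} $\nu>0$ if $\hat a(\xi)=(\ii\xi)^\alpha+O(|\xi|^{\alpha+\nu})$ as $\xi\to0$. It is \emph{monotone} if $a_k\ge0$ for all $k\ne0$.
\end{definition}

A stencil of positive accuracy is admissible exactly when it is strictly dissipative, that is, when $\Re\hat a(\xi)<0$ for $0<|\xi|\le\pi$. Every admissible stencil satisfies
\begin{equation}\label{basic}
\sum_ka_k=0,\qquad a_0=\frac1{2\pi}\int_{-\pi}^{\pi}\Re\hat a(\xi)\,d\xi<0 .
\end{equation}
Some results also use the decay condition
\begin{equation}\label{decay}
|a_k|\le C|k|^{-1-\alpha}\qquad(k\ne0).
\end{equation}

Let $g_m=(-1)^m\binom\alpha m$ for $m\ge0$ and $g_m=0$ for $m<0$. The WSGD stencil \cite{TZD} and the Sousa--Li stencil \cite{SL} are, respectively,
\[
a_k=\frac\alpha2g_{1-k}+\frac{2-\alpha}2g_{-k},\qquad
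a_k=\frac1{\Gamma(4-\alpha)}\sum_{j=-2}^2(-1)^j\binom4{j+2}(j-k)_+^{3-\alpha}.
\]

\begin{lemma}\label{lem:stencils}
For $\alpha\in(1,2)$ both stencils are admissible, have accuracy $2$ and satisfy \eqref{decay}. The WSGD stencil is monotone if and only if $\alpha\ge(\sqrt{17}-1)/2$. The Sousa--Li stencil is monotone if and only if $\alpha\ge\alpha_0$, where $\alpha_0\approx1.5546$ is the root in $(1,2)$ of $3^{3-\alpha}-4\cdot2^{3-\alpha}+6=0$.
\end{lemma}

\begin{proof}
The binomial series and Poisson summation give the two symbols
\begin{equation}\label{symbols}
\Big(\frac\alpha2\ee^{\ii\xi}+\frac{2-\alpha}2\Big)(1-\ee^{-\ii\xi})^\alpha,\qquad
\Big(2\sin\frac\xi2\Big)^4\sum_{n\in\Z}\big(\ii(\xi+2\pi n)\big)^{\alpha-4}.
\end{equation}
Both equal $(\ii\xi)^\alpha+O(|\xi|^{\alpha+2})$. For $k\ge2$, both stencils have $a_k=0$ and $0<a_{-k}\le Ck^{-1-\alpha}$. For WSGD this follows from the same bounds for $g_k$. For Sousa--Li, $a_{-k}$ is a B-spline average of the fourth derivative $x^{-1-\alpha}/\Gamma(-\alpha)>0$ of $x^{3-\alpha}/\Gamma(4-\alpha)$.

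For WSGD,
\[
a_1=\frac\alpha2,\qquad a_{-1}=\frac\alpha4(\alpha^2+\alpha-4),\qquad a_1+a_{-1}=\frac\alpha4(\alpha-1)(\alpha+2).
\]
For Sousa--Li, $\Gamma(4-\alpha)a_1=1$ and $\Gamma(4-\alpha)a_{-1}=3^{3-\alpha}-4\cdot2^{3-\alpha}+6$. The last expression increases strictly from $-1$ to $1$ on $[1,2]$. This gives the monotonicity ranges, and $a_1+a_{-1}>0$ in both cases. Hence
$\Re\hat a(\xi)=-\sum_{k\ge1}(a_k+a_{-k})(1-\cos k\xi)<0$ for $0<|\xi|\le\pi$.
\end{proof}

\subsection{Green functions with a flat peak}

The next lemma adapts the recurrence argument of Chung and Fuchs \cite{CF} to weights of either sign.

\begin{lemma}\label{lem:tent}
Let $a$ be admissible. There are finitely supported real sequences $F=F^{(n)}$, $n\in\N$, such that
\begin{description}
\item[(i)] $F_0=1$, and $F_i(aF)_i>0$ whenever $i\ne0$ and $F_i\ne0$;
\item[(ii)] $\sup_n\|F^{(n)}\|_\infty<\infty$, and $F^{(n)}_i\to1$ as $n\to\infty$ for every $i$.
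\end{description}
\end{lemma}

\begin{proof}
For $0<\lambda<1/2$, the solution in $\ell^2(\Z)$ of $(\lambda-a)V=\delta_0$ is the real sequence
\[
V_i=\frac1{2\pi}\int_{-\pi}^\pi\frac{\ee^{\ii i\xi}}{\lambda-\hat a(\xi)}\,d\xi .
\]
By \eqref{adm},
\begin{gather*}
|V_i|\le\int_0^\pi\frac{d\xi}{\lambda+c\xi^\alpha}\le C\lambda^{1/\alpha-1},\qquad
V_0\ge\frac1\pi\int_0^\pi\frac{\lambda\,d\xi}{(\lambda+C\xi^\alpha)^2}\ge c\lambda^{1/\alpha-1},\\
|V_i-V_0|\le|i|\int_0^\pi\frac{\xi\,d\xi}{\lambda+c\xi^2}\le C|i|\log(1/\lambda).
\end{gather*}
Let $\tilde V$ be supported in $I=\{-m,\dots,m\}$ and satisfy $(\lambda-a)\tilde V=\delta_0$ on $I$. The operator $\lambda-a$ is bounded and coercive on $\ell^2(\Z)$. So $\tilde V$ exists, and $\tilde V\to V$ in $\ell^2$ as $m\to\infty$ by C\'ea's lemma. Choose $m$ with $\|\tilde V-V\|_2\le1$.

Since $\alpha>1$, we have $\tilde V_0>0$ for small $\lambda$. Put $F=\tilde V/\tilde V_0$. Then $(aF)_i=\lambda F_i$ on $I\setminus\{0\}$, which gives (i). The three estimates give (ii) along any sequence $\lambda\to0$.
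\end{proof}

\subsection{An estimate on the field of values for degenerate coefficients}

The following result is a fractional counterpart of the sharp G\aa rding inequality of Lax and Nirenberg \cite{LaN}. It is used only in Theorem~\ref{thm:regular}.

\begin{theorem}\label{thm:garding}
Let $a$ be admissible of order $\alpha\in(1,2)$ and satisfy \eqref{decay}. There is a constant $C_a$ such that
\[
\sum_i\rho_i^\alpha u_i(au)_i\le C_a\|u\|_2^2
\]
for all finitely supported real $u$ and all sequences $\rho\ge0$ with $|\rho_{i+1}-\rho_i|\le1$.
\end{theorem}

\begin{proof}
Replacing $\rho$ by $\max\{\rho,2\}$ changes the left side by at most $2^\alpha\|a\|_1\|u\|_2^2$, so we assume $\rho\ge2$. Put $s_i=\rho_i^{\alpha/2}$, $v_i=s_iu_i$ and $\Delta_m=s_{m+1}-s_m$. Then
\begin{equation}\label{sbounds}
|s_i-s_j|\le|i-j|^{\alpha/2},\qquad|\Delta_m|\le C\rho_m^{\alpha/2-1}.
\end{equation}
Throughout the proof $k=j-i$. We have
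\begin{equation}\label{split}
\sum_i\rho_i^\alpha u_i(au)_i=\langle av,v\rangle-\sum_{i,j}a_k(s_j-s_i)v_iu_j .
\end{equation}
Since $\sum_{k\ne0}|k|^{-1-\alpha}|\ee^{\ii k\xi}-1|^2\le C|\xi|^\alpha$, Parseval's identity and \eqref{adm} give
\begin{equation}\label{coercive}
\langle av,v\rangle\le-c[v]^2,\qquad[v]^2:=\sum_{i\ne j}\frac{|v_i-v_j|^2}{|i-j|^{1+\alpha}} .
\end{equation}
The last sum in \eqref{split} equals $\sum\operatorname{sgn}(k)a_k\Delta_mv_iu_j$, taken over the triples $(i,j,m)$ with $\min\{i,j\}\le m<\max\{i,j\}$. Call a triple \emph{short} if $|k|\le\rho_m/2$, and \emph{long} otherwise.

\emph{Long triples.} Fix $(i,j)$. By \eqref{sbounds}, the sum of $\Delta_m$ over all its triples has modulus at most $|k|^{\alpha/2}$. The sum over its short triples has modulus at most $C|k|\cdot|k|^{\alpha/2-1}$. So the sum over its long triples is $O(|k|^{\alpha/2})$. If there is a long triple, then $\rho_i\le\rho_m+|k|<3|k|$. The long triples therefore contribute at most
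\[
C\sum_i|u_i|\,\rho_i^{\alpha/2}\sum_{|k|>\rho_i/3}|k|^{-1-\alpha/2}|u_{i+k}|\le C\sum_i|u_i|(\mathcal Mu)_i\le C\|u\|_2^2 .
\]
Here we split the inner sum into dyadic blocks, and $\mathcal M$ is the discrete Hardy--Littlewood maximal operator, which is bounded on $\ell^2$.

\emph{Short triples.} For these, $\rho_m/2\le\rho_j\le3\rho_m/2$ and $|s_m-s_j|\le C|k|\rho_m^{\alpha/2-1}$. Write
\begin{equation}\label{four}
v_iu_j=v_mu_m+(v_i-v_m)u_j+u_m(v_j-v_m)+(s_m-s_j)u_mu_j .
\end{equation}
For given $m$ and $k$ there are exactly $|k|$ triples. Hence the first term of \eqref{four} contributes
\[
\sum_m\Delta_ms_mu_m^2\sum_{|k|\le\rho_m/2}ka_k .
\]
By \eqref{decay} and \eqref{adm}, $\hat a$ is continuously differentiable and $\sum_kka_k=0$. The inner sum is thus $O(\rho_m^{1-\alpha})$, and the contribution is $O(\|u\|_2^2)$.

By the Cauchy--Schwarz inequality, the other three terms contribute at most $C(\sqrt{B_1B_2}+B_2)$, where
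\[
B_1=\sum_{\rm short}\frac{|v_i-v_m|^2+|v_j-v_m|^2}{|k|^{2+\alpha}},\qquad
B_2=\sum_{\rm short}|k|^{-\alpha}\rho_m^{\alpha-2}(u_m^2+u_j^2).
\]
In $B_1$, sum first over the index that is absent from each difference. Since $|k|\ge|i-m|$ and $|k|\ge|j-m|$, we get $B_1\le C[v]^2$. In $B_2$, fix $m$ for the first square and $j$ for the second. There are at most $|k|$ triples for each $k$, so
\[
B_2\le C\sum_ju_j^2\rho_j^{\alpha-2}\sum_{0<|k|\le\rho_j}|k|^{1-\alpha}\le C\|u\|_2^2 .
\]
By \eqref{coercive}, the right side of \eqref{split} is at most $-c[v]^2+C[v]\|u\|_2+C\|u\|_2^2\le C_a\|u\|_2^2$.
\end{proof}

\section{Stability and Convergence of the Two-Dimensional Scheme}\label{sec:2d}

Let $h_1=1/(M_1+1)$, $h_2=1/(M_2+1)$ and $\tau=T/N$. The nodes are $z_p=(ih_1,jh_2)$, where $p=(i,j)$, $1\le i\le M_1$ and $1\le j\le M_2$. Let $a,b$ be admissible stencils of orders $\alpha,\beta$. Denote by $G_a=(a_{j-i})$ and $G_b=(b_{j-i})$ the Toeplitz matrices of sizes $M_1$ and $M_2$, and put $D=\diag(d(z_p))$, $E=\diag(e(z_p))$. The Crank--Nicolson scheme is
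\begin{equation}\label{CN}
\frac{u^n-u^{n-1}}\tau=L\,\frac{u^n+u^{n-1}}2+f^{n-\frac12},\qquad
L=\frac1{h_1^\alpha}D(I\otimes G_a)+\frac1{h_2^\beta}E(G_b\otimes I),
\end{equation}
where $u^0$ and $f^{n-\frac12}$ are the nodal values of $\varphi$ and $f(\cdot,(n-\frac12)\tau)$. With the WSGD stencils, this is the scheme of \cite{LLNSV}.

By a \emph{smooth solution} we mean a function $u\in C^\infty(\R^2\times[0,T])$ that vanishes outside $\Omega$, with $f$ and $\varphi$ defined by \eqref{fde}. Its error is $\varepsilon^n_p=u(z_p,n\tau)-u_p^n$. The discrete $L^2$ norm is $\|v\|=\sqrt{h_1h_2}\,\|v\|_2\le\|v\|_\infty$.

\subsection{A finite unstable pattern}

The first two steps are stated so that they also apply in Section~\ref{sec:classical}. A \emph{plane stencil} is a real $w\in\ell^1(\Z^2)$ with $\sum_qw_q=0$. It acts by $(wU)_p=\sum_qw_qU_{p+q}$. It is \emph{monotone} if $w_q\ge0$ for $q\ne0$, and \emph{dissipative} if $\Re\langle wU,U\rangle\le0$ on $\ell^2(\Z^2)$. We write $a^x$ and $b^y$ for the plane stencils obtained by placing $a$ on the first axis and $b$ on the second. Both are dissipative.

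\begin{lemma}\label{lem:pattern}
Let $a,b$ be admissible, and let $w$ be a plane stencil that is not monotone. There are a finite set $S\subset\Z^2$ and stencils $w^p$, $p\in S$, each a positive multiple of $a^x$, $b^y$ or $w$, such that $1$ is an algebraically simple eigenvalue of
\[
K=(w^p_{q-p})_{p,q\in S}.
\]
\end{lemma}

\begin{proof}
Choose $(k,l)\ne(0,0)$ with $w_{k,l}<0$. Exchanging the axes if necessary, we may assume $k\ne0$. Put $\epsilon=|w_{k,l}|/(2\|w\|_1)$. Let $F=F^{(n)}$ and $H=H^{(n)}$ be given by Lemma~\ref{lem:tent} for $a$ and $b$. Define
\[
U_{i,j}=\theta_{i,j}F_iH_j,\qquad
\theta_{i,j}=\begin{cases}0,&(i,j)=(k,l),\\1-\epsilon,&j=l,\ i\notin\{0,k\},\\1,&\text{otherwise.}\end{cases}
\]
Let $p=(i,j)$ be a point with $U_p\ne0$. There are four cases.

$\bullet$ \textbf{Case 1:} $i\ne0$, $j\ne l$. Then $\theta=1$ on the row of $p$, so $U_p(a^xU)_p=H_j^2F_i(aF)_i>0$.

$\bullet$ \textbf{Case 2:} $i=0$, $j\ne0$. Then $\theta=1$ on the column of $p$, so $U_p(b^yU)_p=H_j(bH)_j>0$.

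$\bullet$ \textbf{Case 3:} $i\ne0$, $j=l$. Then $i\ne k$, and
\[
U_p(b^yU)_p=(1-\epsilon)F_i^2\,\big[H_l(bH)_l-\epsilon b_0H_l^2\big].
\]
The bracket does not depend on $i$. By \eqref{basic} and dominated convergence, it tends to $-\epsilon b_0>0$ as $n\to\infty$.

$\bullet$ \textbf{Case 4:} $p=(0,0)$. Then $U_p=1$, and by dominated convergence
\[
(wU)_p\to\sum_qw_q\theta_q=\sum_qw_q(\theta_q-1)\ge|w_{k,l}|-\epsilon\|w\|_1>0 .
\]

Fix $n$ so large that the quantities in Cases 3 and 4 are positive. At each point $p$ of the finite support $S_0$ of $U$, a positive multiple $w^p$ of one of the three stencils then satisfies $(w^pU)_p=U_p$. Hence the matrix $(w^p_{q-p})_{p,q\in S_0}$ has the eigenvalue $1$.

Let $S\subset S_0$ be a minimal set whose principal submatrix has a positive eigenvalue. Write $\pi_S$ for the monic characteristic polynomial of that submatrix, with $\pi_\emptyset=1$. By minimality, $\pi_{S\setminus\{p\}}>0$ on $(0,\infty)$ for each $p\in S$. So $\pi_S'=\sum_{p\in S}\pi_{S\setminus\{p\}}>0$ there, and the positive eigenvalue is simple. Dividing all $w^p$ by it completes the proof.
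\end{proof}

\subsection{Instability for piecewise constant coefficients}

The pattern lives on the scale of the grid. We now place it in a single coefficient field that does not depend on the grid. Each point of the pattern is stretched into a thin sector, and all sectors share one vertex.

We call a function on $\Omega$ \emph{piecewise constant} if it is constant on each of finitely many regions bounded by line segments and arcs of the form $(y-y_*)^\beta=c(x-x_*)^\alpha$. For $\alpha=\beta$ the regions are polygons. For a map $W$ from $\Omega$ to plane stencils, let $A_W$ be the matrix with entries $W(z_p)_{q-p}$, indexed by the nodes.

\begin{theorem}\label{thm:barrier}
Let $a,b$ be admissible of orders $\alpha,\beta\in(1,2]$, and let $\mathcal W$ be a set of plane stencils. Assume
\begin{description}
\item[(i)] $\mathcal W$ is closed under multiplication by positive numbers,
\item[(ii)] the $\ell^1$-closure of $\mathcal W$ contains $a^x$ and $b^y$,
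\item[(iii)] $\mathcal W$ contains a dissipative stencil that is not monotone.
\end{description}
Then there are a piecewise constant map $W:\Omega\to\mathcal W$, an integer $Q\ge1$ and $\eta>0$ with the following property. If $M_1,M_2$ are multiples of $Q$ and $|\log(h_1^\alpha/h_2^\beta)|\le\eta$, then every real matrix $A$ with $\|A-A_W\|_2\le\eta$ has a real eigenvalue in $(\frac12,\frac32)$.
\end{theorem}

\begin{proof}
We repeatedly use that $\|B\|_2\le\|v\|_1$ whenever $|B_{pq}|\le v_{q-p}$ for all $p,q$. Apply Lemma~\ref{lem:pattern} to the stencil in (iii), and translate $S$ into $\N^2$. Every $w^p$ is dissipative and lies in the closure of $\mathcal W$.

\emph{Step 1: a resolvent bound.} Let $\mathcal C$ be a circle centred at $1$, of radius less than $\frac12$, whose closed disc contains no other eigenvalue of $K$. Consider any matrix
\begin{equation}\label{A0}
A_0=\begin{pmatrix}X&Y\\0&0\end{pmatrix},\qquad X=K\oplus X',\qquad\mathcal H(X')\preceq0,\qquad\|Y\|_2\le\sum_{p\in S}\|w^p\|_1,
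\end{equation}
with real blocks. It has exactly one eigenvalue inside $\mathcal C$, counted with multiplicity. For $\zeta\in\mathcal C$ we have $\|(\zeta-X')^{-1}\|_2\le1/\Re\zeta\le2$. Hence $\|(\zeta-A_0)^{-1}\|_2\le C_1$ on $\mathcal C$, where $C_1$ depends only on the pattern and on $\mathcal C$.

Put $\epsilon=1/(4C_1)$, and let $A$ be real with $\|A-A_0\|_2\le3\epsilon$. No matrix on the segment from $A_0$ to $A$ has an eigenvalue on $\mathcal C$. So $A$ has exactly one eigenvalue inside $\mathcal C$, and it is real because non-real eigenvalues occur in conjugate pairs. It therefore suffices to take $\eta\le\epsilon$ and to arrange that $\|A_W-A_0\|_2\le2\epsilon$ for some $A_0$ of the form \eqref{A0}, after reordering the nodes.

\emph{Step 2: separated sectors.} Choose $R\ge1$ such that
\begin{equation}\label{tail}
\sum_{p\in S}\sum_{|q|>R}|w^p_q|\le\epsilon .
\end{equation}
For $\sigma\in(\frac14,\frac12)^2$ and $q\in\N^2$, set
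\[
\Phi_\sigma(q)=\beta\log(q_2-\sigma_2)-\alpha\log(q_1-\sigma_1).
\]
For $q\ne q'$, the difference $\Phi_\sigma(q)-\Phi_\sigma(q')$ is strictly monotone in $\sigma_1$ or in $\sigma_2$, so its zero set has measure zero. We can thus fix $\sigma$ such that $\Phi=\Phi_\sigma$ is injective on $\N^2$. For $p\in S$, define
\[
\Sigma_p=\{q\in\N^2\setminus\{p\}:|\Phi(q)-\Phi(p)|<\delta\}.
\]
We claim that for small $\delta$, any two of the sets $S$ and $\Sigma_p$, $p\in S$, are more than $R$ apart.

Let $\delta_*>0$ be a lower bound for the gaps between the numbers $\Phi(p)$, $p\in S$, and take $\delta<\delta_*/3$. By injectivity, the sets $\Sigma_p$ avoid any given finite set when $\delta$ is small. This separates them from $S$. Since $\Phi$ is bounded on them, both coordinates of their points tend to infinity uniformly as $\delta\to0$. So for small $\delta$, $\Phi$ changes by less than $\delta_*/3$ within distance $R$ of any such point. Its values on two different sets $\Sigma_p$ differ by more than $\delta_*/3$, and the claim follows. Fix such a $\delta$.

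\emph{Step 3: the coefficient field.} The gradient of $\Phi_\sigma(q)$ in $\sigma$ is bounded uniformly in $q$. So there is a rational point $\sigma'=(x_*,y_*)\in(\frac14,\frac12)^2$ with $|\Phi_{\sigma'}-\Phi|<\delta/4$ on $\N^2$. Put $\Psi(x,y)=\beta\log(y-y_*)-\alpha\log(x-x_*)$, and define the disjoint regions
\[
\Omega_p=\big\{(x,y)\in(x_*,\tfrac34)\times(y_*,\tfrac34):|\Psi(x,y)-\Phi(p)|<\delta/2\big\},\qquad p\in S.
\]
Let $W_0=w^p$ on $\Omega_p$ and $W_0=0$ elsewhere. All values of $W_0$ lie in the closure of $\mathcal W$. Replace each of these finitely many values by a member of $\mathcal W$, with total $\ell^1$ change at most $\epsilon$. This defines $W$, and $\|A_W-A_{W_0}\|_2\le\epsilon$ on every mesh.

\emph{Step 4: sampling.} Let $\eta=\min\{\epsilon,\delta/4\}$, and let $Q$ be a large common denominator of $x_*$ and $y_*$. On a mesh as in the statement, relabel the node $(i,j)$ as $q=(i-x_*M_1,\,j-y_*M_2)$. Its coordinates satisfy
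\[
x-x_*=h_1(q_1-x_*),\qquad y-y_*=h_2(q_2-y_*).
\]
Both are positive exactly when $q\in\N^2$. In that case $\Psi(x,y)=\Phi_{\sigma'}(q)-\log(h_1^\alpha/h_2^\beta)$, which differs from $\Phi(q)$ by less than $\delta/2$. For large $Q$ the nodes with labels in $S$ have $x,y<\frac34$. Hence the nodes in $\Omega_p$ consist of $p$ and a subset $\Sigma_p'$ of $\Sigma_p$.

Delete from $A_{W_0}$ the entries that join two different sets among $S$ and the $\Sigma'_p$. By Step 2 and \eqref{tail}, this changes the matrix by at most $\epsilon$ in norm. The result has the form \eqref{A0}, where $X'$ is the direct sum of the compressions of the dissipative operators $w^p$ to the sets $\Sigma_p'$. Step 1 completes the proof.
\end{proof}

\subsection{Convergence for arbitrary bounded coefficients}

An unstable scheme might still converge to smooth solutions in exact arithmetic. The next lemma excludes this when the growth is fast. Put $r(\zeta)=(1+\zeta/2)/(1-\zeta/2)$. The inequality $\log\frac{1+s}{1-s}\ge2s$ on $[0,1)$ gives
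\begin{equation}\label{growth}
\log|r(\tau\lambda)|^N\ge T\min\Big\{\lambda,\frac4{\tau^2\lambda}\Big\}\qquad(\lambda>0,\ \tau\lambda\ne2).
\end{equation}

\begin{lemma}\label{lem:diverge}
Let $\alpha,\beta\in(1,2)$ and fix $d,e$. Consider a sequence of meshes and time steps with $h=\min\{h_1,h_2\}\to0$, on which \eqref{CN} is uniquely solvable and $L$ has an eigenvalue $\lambda>0$. Assume that $\Theta=|r(\tau\lambda)|^N$ grows faster than every power of $1/h$. Then some time-independent smooth solution satisfies $\limsup\Theta^{-1/2}\|\varepsilon^N\|=\infty$.
\end{lemma}

\begin{proof}
Fix one mesh, and let $L^T\psi=\lambda\psi$ with $\psi$ real and $\|\psi\|_\infty=1$. Then
$\lambda\le Ch^{-2}(\|D\psi\|_\infty+\|E\psi\|_\infty)$.
By symmetry we may assume $\|D\psi\|_\infty\ge c\lambda h^2$. Let this maximum be attained at the node $(\bar x,\bar y)$.

Choose $0\le\phi\in C_c^\infty(-1,0)$ such that
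\[
J(x)=\frac1{\Gamma(-\alpha)}\int_{-1}^0\frac{\phi(s)\,ds}{(x-s)^{1+\alpha}}
\]
satisfies $J(0)=1$. For $x\ge0$, $J(x)$ is the fractional derivative of $\phi$. Since $x-s\ge|s|(1+x)$ in the integral, we have $0<J(x)\le(1+x)^{-2}$, and so $\sum_{k\ge1}J(k)<\frac23$. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and take the smooth solution
\[
u(x,y)=\phi\Big(\frac{x-\bar x}{h_1}\Big)\chi\Big(\frac{y-\bar y}{h_2}\Big).
\]
It vanishes on every vertical grid line, so $u$ and $D_y^\beta u$ vanish at all nodes. Also $D_x^\alpha u=h_1^{-\alpha}J(k)$ at the nodes $(\bar x+kh_1,\bar y)$, $k\ge0$, and $D_x^\alpha u=0$ at the other nodes. The vector $f$ of nodal values of $-\mathcal Lu$ therefore satisfies
\[
|\psi^Tf|\ge\tfrac13\|D\psi\|_\infty\ge c\lambda h^2.
\]
From \eqref{CN} and $u^0=0$ we get $\psi^Tu^N=(r(\tau\lambda)^N-1)\lambda^{-1}\psi^Tf$. As $\varepsilon^N=-u^N$ and $|\psi^Tv|\le h^{-2}\|v\|$,
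\begin{equation}\label{test}
\|\varepsilon^N\|\ge ch^4(\Theta-1),\qquad\text{while}\qquad\|u\|_{C^m}\le C_mh^{-m}\quad\text{for every }m.
\end{equation}

On each mesh, $u\mapsto\Theta^{-1/2}\|\varepsilon^N\|$ is a continuous seminorm on the Fr\'echet space of $C^\infty(\R^2)$ functions vanishing outside $\Omega$. Suppose these seminorms were bounded at every $u$. By the Banach--Steinhaus theorem they would all be bounded by $C\|u\|_{C^m}$ for one $m$. Then \eqref{test} would give $\Theta^{1/2}=O(h^{-m-4})$, a contradiction.
\end{proof}

We also need the truncation error. Suppose that $a,b$ have accuracy $\nu$. For a smooth solution, define at the nodes
\[
\mathcal R[u](t)=\frac{u(t+\frac\tau2)-u(t-\frac\tau2)}\tau-L\,\frac{u(t+\frac\tau2)+u(t-\frac\tau2)}2-(u_t-\mathcal Lu)(t).
\]
The error solves \eqref{CN} with $\varepsilon^0=0$ and source $R^n=\mathcal R[u]((n-\frac12)\tau)$. Since $\hat a$ is bounded, $|\hat a(\xi)-(\ii\xi)^\alpha|\le C|\xi|^{\alpha+\nu}$ on all of $\R$, and likewise for $b$. Fourier inversion in space and Taylor's formula in time give $\|\mathcal R[u](t)\|_\infty\le C(\tau^2+h_1^\nu+h_2^\nu)$. The same bound applies to $\partial_t\mathcal R[u]=\mathcal R[u_t]$. Therefore
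\begin{equation}\label{trunc}
\max_n\|R^n\|_\infty+\sum_{n=2}^N\|R^n-R^{n-1}\|_\infty\le C(\tau^2+h_1^\nu+h_2^\nu),
\end{equation}
where $C$ depends on $d,e$ only through their upper bounds.

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $a,b$ be admissible of orders $\alpha,\beta\in(1,2)$ and have accuracy $\nu>0$.
\begin{description}
\item[(i)] Suppose that $a$ and $b$ are monotone. Then for all bounded $d,e\ge0$ and all step sizes, \eqref{CN} is uniquely solvable, and every smooth solution satisfies
\[
\max_n\|\varepsilon^n\|_\infty\le C(\tau^2+h_1^\nu+h_2^\nu).
\]
\item[(ii)] Suppose that $a$ or $b$ is not monotone. Then there are strictly positive piecewise constant $d,e$, and a sequence of meshes with $h_1\to0$ and $h_1^\alpha/h_2^\beta\to1$, on which $L$ has a real eigenvalue
\[
\tfrac12h_1^{-\alpha}<\lambda<\tfrac32h_1^{-\alpha}.
\]
If $\alpha=\beta$, one can take $h_1=h_2$. For any time steps $\tau\le h_1$ for which \eqref{CN} is uniquely solvable on these meshes, some smooth solution satisfies
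\[
\|\varepsilon^N\|\ge\exp\big(\tfrac T4h_1^{\alpha-2}\big)
\]
on infinitely many of them.
\end{description}
\end{theorem}

\begin{proof}
We first prove (ii). Apply Theorem~\ref{thm:barrier} to $\mathcal W=\{s\,a^x+t\,b^y:s,t>0\}$, which contains the dissipative non-monotone stencil $a^x+b^y$. Write the resulting field as $W=d\,a^x+e\,b^y$. Let $M_1$ run through the multiples of $Q$, and let $M_2$ be a multiple of $Q$ nearest to $M_1^{\alpha/\beta}$. Then $h_1^\alpha/h_2^\beta\to1$, and
\[
h_1^\alpha L-A_W=(h_1^\alpha/h_2^\beta-1)E(G_b\otimes I)
\]
tends to zero in norm. This gives the eigenvalue for all large $M_1$. For $\tau\le h_1$, \eqref{growth} gives $\log\Theta\ge\frac T2h_1^{\alpha-2}$, and Lemma~\ref{lem:diverge} applies.

For (i) we use the Laplace transform method of Brenner and Thom\'ee \cite{BT}. The matrix $L$ has nonnegative off-diagonal entries and nonpositive row sums. Hence $\|\exp(tL)\|_\infty\le1$ for $t\ge0$, and $I-\frac\tau2L$ is invertible. Put
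\[
Z_n(\zeta)=\sum_{m=0}^{n-1}\frac{r(\zeta)^m}{1-\zeta/2}=\frac{r(\zeta)^n-1}\zeta .
\]
This rational function vanishes at infinity and has its only pole at $2$. Thus $Z_n(\zeta)=\int_0^\infty\ee^{t\zeta}\phi_n(t)\,dt$ for $\Re\zeta<2$, where $\phi_n$ is a polynomial times $\ee^{-2t}$. On the imaginary axis $|r|=1$ and $|r'|\le1$, so
\[
|Z_n(\ii s)|\le\min\{n,2/|s|\},\qquad|Z_n'(\ii s)|\le\min\{n^2,2n/|s|\}.
\]
By Plancherel's theorem, $\|\phi_n\|_{L^2}^2\le Cn$ and $\|t\phi_n\|_{L^2}^2\le Cn^3$. Splitting the integral at $t=n$, we obtain
\[
\|Z_n(\tau L)\|_\infty\le\|\phi_n\|_{L^1}\le n^{1/2}\|\phi_n\|_{L^2}+n^{-1/2}\|t\phi_n\|_{L^2}\le Cn .
\]
Summation by parts in the error equation gives
\[
\varepsilon^n=\tau Z_n(\tau L)R^1+\tau\sum_{m=2}^nZ_{n-m+1}(\tau L)(R^m-R^{m-1}),
\]
and (i) follows from \eqref{trunc}.
\end{proof}

Together with Lemma~\ref{lem:stencils}, this gives the exact ranges for the two second-order schemes.

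\begin{corollary}
Let $\alpha,\beta\in(1,2)$. The Crank--Nicolson WSGD scheme converges as $\tau,h_1,h_2\to0$, for all smooth solutions and all coefficients lying between positive constants, if and only if
\[
\min\{\alpha,\beta\}\ge\frac{\sqrt{17}-1}2 .
\]
For the Sousa--Li stencils the condition is $\min\{\alpha,\beta\}\ge\alpha_0$. In these ranges the convergence is of second order in time and space.
\end{corollary}

\begin{remark}
The two-dimensional analysis in \cite{LLNSV} requires a positive definite matrix $X$ with $\mathcal H(XL)\preceq0$. In case (ii) no such matrix exists, as one sees by testing with the eigenvector. Moreover, $I-\frac\tau2L$ is singular at $\tau=2/\lambda$. So for these coefficients no preconditioner has a condition number bound that holds for all $\tau>0$.
\end{remark}

\subsection{The regularity needed by non-monotone schemes}

\begin{theorem}\label{thm:regular}
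Let $a,b$ be admissible of orders $\alpha,\beta\in(1,2)$, have accuracy $\nu>0$, and satisfy \eqref{decay} with their respective orders.
\begin{description}
\item[(i)] Let $d,e\ge0$ be bounded. Assume that $d^{1/\alpha}$ is Lipschitz in $x$ for every $y$, and that $e^{1/\beta}$ is Lipschitz in $y$ for every $x$, all with constant $\ell$. Put $\gamma=C_a\ell^\alpha+C_b\ell^\beta$. Then for all $h_1,h_2$ and all $\tau$ with $\tau\gamma\le1$, \eqref{CN} is uniquely solvable and
\[
\|u^n\|\le\exp(2\gamma T)\Big(\|u^0\|+2T\max_{1\le k\le n}\|f^{k-\frac12}\|\Big).
\]
Every smooth solution then satisfies $\max_n\|\varepsilon^n\|\le C(\tau^2+h_1^\nu+h_2^\nu)$.
\item[(ii)] Suppose that $a$ or $b$ is not monotone. Let $\omega>0$ be nondecreasing on $(0,\infty)$, with $\omega(s)/s\to\infty$ as $s\to0$. There are bounded $d,e\ge0$ such that $d^{1/\alpha}$ and $e^{1/\beta}$ have modulus of continuity $O(\omega)$, and $L$ has a real eigenvalue tending to $+\infty$ on the meshes $h_1=h_2=2^{-m}$.
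\item[(iii)] Suppose that $a$ or $b$ is not monotone. There are nonnegative $d\in\bigcap_{s<\alpha}C^s(\R^2)$ and $e\in\bigcap_{s<\beta}C^s(\R^2)$ with the following property. On the meshes $h_1=h_2=2^{-m}$, for any time steps $\tau\le h_1$ for which \eqref{CN} is uniquely solvable, some smooth solution has unbounded error.
\end{description}
\end{theorem}

\begin{proof}
(i) We may assume $\ell>0$. On a horizontal grid line put $\rho_i=d(ih_1,y)^{1/\alpha}/(\ell h_1)$. Extend $\rho$ to $\Z$ by its end values, and extend grid functions by zero. Then $h_1^{-\alpha}d=\ell^\alpha\rho^\alpha$ at the nodes, and Theorem~\ref{thm:garding} applies. Treating the vertical lines in the same way, we get $\mathcal H(L)\preceq\gamma I$. In particular $I-\frac\tau2L$ is invertible. The inner product of \eqref{CN} with $u^n+u^{n-1}$ gives
\[
\|u^n\|-\|u^{n-1}\|\le\frac{\tau\gamma}2\big(\|u^n\|+\|u^{n-1}\|\big)+\tau\|f^{n-\frac12}\| .
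\]
Thus $\|u^n\|\le(1+2\tau\gamma)\|u^{n-1}\|+2\tau\|f^{n-\frac12}\|$. Iteration gives stability, and \eqref{trunc} gives convergence.

(ii) Apply Lemma~\ref{lem:pattern} with $w=a^x+b^y$, and write $w^p=d_pa^x+e_pb^y$ with $d_p,e_p\ge0$. Translate $S$ into $\{P+1,\dots,2P-1\}^2$ for a large integer $P$. Let $\chi(z)=\exp(1-(1-4|z|^2)^{-1})$ for $|z|<\frac12$, and $\chi=0$ elsewhere in $\R^2$. Every positive power of $\chi$ is smooth. For numbers $\Lambda_m\ge1$ and large $m_0$, define
\[
d(z)=\sum_{m\ge m_0}\Lambda_m2^{-m\alpha}\sum_{p\in S}d_p\,\chi(2^mz-p),\qquad
e(z)=\sum_{m\ge m_0}\Lambda_m2^{-m\beta}\sum_{p\in S}e_p\,\chi(2^mz-p).
\]
No two bumps are nonzero at the same point. Those of level $m$ lie in the square $(2^{-m}P,2^{1-m}P)^2\subset\Omega$, and no horizontal or vertical line meets two of these squares.

Take $h_1=h_2=2^{-m}$. Let $KU=U$ with $U\ne0$, and extend $U$ by zero. On $S$ we have $LU=\Lambda_mKU=\Lambda_mU$. At any other node, either $d=e=0$, or the node lies in another square and its row and column miss $S$. Hence $LU=\Lambda_mU$ on the whole grid.

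Now choose $\Lambda_m=\min\{m^2,\inf_{s\le2^{-m}}\omega(s)/s\}$, which tends to infinity. Over a distance $s$, the level-$m$ part of $d^{1/\alpha}$ or $e^{1/\beta}$ changes by at most
\[
C\Lambda_m\min\{s,2^{-m}\}\le C\omega(s).
\]
At most two levels are involved for any pair of points, so (ii) follows.

(iii) Use the same construction with $\Lambda_m=m^2$. The level-$m$ part of $d$ has $C^s$ norm $O(m^22^{-m(\alpha-s)})$, which is summable for $s<\alpha$. The same holds for $e$ and $s<\beta$. By \eqref{growth}, $\Theta\ge\exp(Tm^2)$ for large $m$, and Lemma~\ref{lem:diverge} applies.
\end{proof}

\begin{remark}
Part (i) covers all Lipschitz coefficients that are bounded away from zero, with no restriction on their shape or contrast. It also covers all nonnegative $d\in C^\alpha(\R^2)$ and $e\in C^\beta(\R^2)$, by Glaeser's argument \cite{Gl}. Indeed, $0\le d+t\,\partial_xd+C|t|^\alpha$ for all $t\in\R$, which gives $|\partial_xd|\le Cd^{1-1/\alpha}$. By (iii), the H\"older exponents $(\alpha,\beta)$ cannot both be lowered.
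\end{remark}

\section{Extension to Classical Diffusion}\label{sec:classical}

In this section we consider
\[
u_t=c_{11}u_{xx}+2c_{12}u_{xy}+c_{22}u_{yy}\quad\text{in }\Omega,
\]
where $\mathsf C(x,y)=(c_{ij}(x,y))$ is symmetric positive definite. A scheme assigns a plane stencil $w[\mathsf C]$ to each positive semidefinite matrix $\mathsf C$. On the square mesh $h_1=h_2=h$, with zero exterior values, the semi-discrete equation is
\[
u'=Lu,\qquad L=h^{-2}A_W,\qquad W(x,y)=w[\mathsf C(x,y)].
\]

\begin{theorem}\label{thm:classical}
Assume
\begin{description}
\item[(i)] $\mathsf C\mapsto w[\mathsf C]$ is continuous into $\ell^1(\Z^2)$, and $w[t\mathsf C]=t\,w[\mathsf C]$ for $t>0$,
\item[(ii)] every $w[\mathsf C]$ is dissipative (the von Neumann condition),
\item[(iii)] $w[\diag(1,0)]=a^x$ and $w[\diag(0,1)]=b^y$, where $a,b$ are admissible of order $2$.
\end{description}
Then exactly one of the following holds.
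\begin{description}
\item[(a)] Every $w[\mathsf C]$ is monotone, and $\|\exp(tL)\|_\infty\le1$ for all coefficients, all meshes and all $t\ge0$.
\item[(b)] There are a positive definite field $\mathsf C$, constant on finitely many polygons, and an integer $Q$, such that $L$ has a real eigenvalue greater than $1/(2h^2)$ whenever $M_1=M_2$ is a multiple of $Q$.
\end{description}
If $a$ or $b$ has accuracy $\nu>2$, then \textbf{\upshape(b)} holds.
\end{theorem}

\begin{proof}
If all stencils are monotone, then $L$ has nonnegative off-diagonal entries and nonpositive row sums, which gives (a). Otherwise, by continuity, $w[\mathsf C]$ is not monotone for some positive definite $\mathsf C$. Theorem~\ref{thm:barrier} with $\mathcal W=\{w[\mathsf C]:\mathsf C\succ0\}$ then gives (b). The two alternatives exclude each other.

The last assertion is the classical order bound for monotone formulas. Suppose that $a$ is monotone and $\hat a(\xi)=-\xi^2+o(\xi^4)$. Then $\xi^{-2}\sum_{k\ne0}a_k(1-\cos k\xi)\to1$. Fatou's lemma and dominated convergence give $\sum_kk^2a_k=2$. Hence
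\[
\Re\hat a(\xi)+\xi^2=\sum_{k\ne0}a_k\Big(\cos k\xi-1+\frac{k^2\xi^2}2\Big).
\]
All terms are nonnegative, and one of them is at least $c\xi^4$ for small $\xi$. This is a contradiction.
\end{proof}

For $u_t=du_{xx}+eu_{yy}$ and the stencils $d\,a^x+e\,b^y$, the same proof applies with diagonal matrices only. So any admissible formula of accuracy higher than two is unstable for some positive piecewise constant $d,e$. An example is the fourth-order formula $\frac1{12}(-1,16,-30,16,-1)$, whose symbol is $-s-s^2/12$ with $s=4\sin^2(\xi/2)$.

\section{Examples}\label{sec:examples}

The following two examples can be checked by hand.

\begin{example}[The nine-point scheme]
Let $\delta_x^2,\delta_y^2$ be the three-point second differences, and let
\[
(w[\mathsf C]U)_{i,j}=c_{11}\delta_x^2U_{i,j}+c_{22}\delta_y^2U_{i,j}+\frac{c_{12}}2\big(U_{i+1,j+1}+U_{i-1,j-1}-U_{i+1,j-1}-U_{i-1,j+1}\big).
\]
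This stencil is dissipative because $\sin^2\xi\le4\sin^2(\xi/2)$. It is not monotone when $c_{12}\ne0$. Thus alternative (b) of Theorem~\ref{thm:classical} holds.

Here an unstable pattern is explicit. Put $F_i=(1-|i|/40)_+^2$ and $U_{i,j}=F_iF_j$, except that $U_{1,-1}=0$. Let $p\ne0$ be a point with $U_p>0$. If $p$ lies in the column $i=0$ or the row $j=-1$, then $\delta_y^2U_p>0$. Otherwise $\delta_x^2U_p>0$. At the origin, the choice $c_{11}=c_{22}=1$, $c_{12}=\frac12$ gives
\[
(w[\mathsf C]U)_{0,0}=\tfrac14F_1^2-4(1-F_1)>0.028 .
\]
\end{example}

\begin{example}[Small contrast]
Take the WSGD stencils with $\alpha=\beta$ and $h_1=h_2=h$. For $0<\epsilon<1$, consider the mesh-dependent coefficients
\[
d_{i,j}=1+\epsilon(-1)^{i+j},\qquad e_{i,j}=1-\epsilon(-1)^{i+j}.
\]
By \eqref{symbols}, $\hat a(\pi/2)=\kappa(-\sin\vartheta+\ii\cos\vartheta)$, where $\kappa>0$ and $\vartheta=\frac\pi4(\alpha-1)+\arctan(\alpha-1)$. On $\Z^2$, the function $U_{i,j}=\cos(\frac\pi2(i-j)-\frac\pi4)$ satisfies
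\[
a^xU=\kappa\big(-\sin\vartheta+(-1)^{i+j}\cos\vartheta\big)U,\qquad
a^yU=\kappa\big(-\sin\vartheta-(-1)^{i+j}\cos\vartheta\big)U.
\]
Hence $(d\,a^x+e\,a^y)U=\lambda U$ with $\lambda=2\kappa(\epsilon\cos\vartheta-\sin\vartheta)$, which is positive when $\epsilon>\tan\vartheta$.

Since $a\in\ell^1$ and $|U_{i,j}|$ is constant, the restriction of $U$ to the mesh satisfies $\|(h^\alpha L-\lambda)U\|_2=o(\|U\|_2)$. The matrices $h^\alpha L$ are uniformly bounded, so $\liminf_{h\to0}\|\exp(sh^\alpha L)\|_2\ge\ee^{\lambda s}$ for every $s>0$. When $\epsilon>\tan\vartheta$, the semi-discrete scheme therefore has no stability constant valid for all meshes and all coefficients in $[1-\epsilon,1+\epsilon]$. For $\alpha=1.1$ we have $\tan\vartheta<0.181$, so the values $0.8$ and $1.2$ already suffice. The required contrast tends to $1$ as $\alpha\to1$.
\end{example}

\section{Concluding remarks}

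In one dimension, dissipativity is enough for stability with arbitrary positive coefficients \cite{LLNSV}. In two dimensions, among admissible direction-by-direction schemes with nodal coefficients, only the monotone ones converge for all such coefficients (Theorem~\ref{thm:main}). Theorem~\ref{thm:regular} gives the sharp regularity of nonnegative coefficients that the other schemes need, and Theorem~\ref{thm:classical} carries the barrier over to classical diffusion.

Two questions remain. We have not determined the smallest contrast at which a given non-monotone scheme fails. Also, the proof uses that pure diffusion along an axis is discretized along that axis, with coefficients sampled at the node. It does not cover schemes without these properties, or equations in divergence form.

\end{document}
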